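# A Short Convergence Proof for Sui's Improved Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems for the conjugate gradient method of Sui (2011). The objective function is assumed to be continuously differentiable and bounded below. A single inequality shows that every cluster point of the iterates is stationary, that the gradients tend to zero if the gradient is uniformly continuous on the initial level set, and that their norms are square summable if it is Lipschitz continuous there. Each of the original theorems is thus obtained under weaker assumptions.

**Keywords:** Conjugate gradient method; Armijo line search; Sufficient descent; Global convergence

## I. INTRODUCTION

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f:R^n\to R$ has gradient $g$. A line search method for (1) chooses a direction $d_k$ and a step size $\alpha_k>0$, and sets

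$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

We write $g_k=g(x_k)$ and use the Euclidean norm.

Classical conjugate gradient methods take $d_k=-g_k+\beta_kd_{k-1}$. Wei, Yao and Liu [2] introduced a variant of the Polak–Ribière–Polyak (PRP) choice of $\beta_k$, which Zhang [3] later modified. Cheng [4] obtained sufficient descent for any line search by keeping only the component of $d_{k-1}$ orthogonal to $g_k$. Zhang, Xiao and Zhou [5] built a sufficient descent direction from $g_k$ and $g_{k-1}$.

The method of Sui [1] combines a direction of this last kind with a variant of Zhang's parameter. For a continuously differentiable function that is bounded below, [1] states two results. If $g$ is uniformly continuous on an open convex set containing the initial level set, then all cluster points are stationary [1, Theorem 1]. If $g$ is Lipschitz continuous on such a set, then $\|g_k\|\to0$ [1, Theorem 2]. The argument, which Sui models on [6], compares $\|d_k\|$ with the largest gradient norm seen so far and passes through four nested subsequences. We know of no other proof of these theorems.

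Here both results are read off from one estimate, inequality (9) below. It bounds $\|g_k\|$ by the length of the current step and two differences of gradients at nearby points. The key observation is that Sui's direction differs from $-g_k$ by at most $\|g_k-g_{k-1}\|$.

The ingredients have well-known precedents. Powell [7] observed that a short step turns the PRP direction towards $-g_k$, and Gilbert and Nocedal [8] formalized this as Property (\*). Grippo and Lucidi [9] used square summable steps to prove convergence of a PRP method. The auxiliary function in Lemma 2 is standard in line search theory; see Moré and Thuente [10]. Pairing a sufficient decrease inequality with a bound on the gradient in terms of the steps is the scheme of Attouch, Bolte and Svaiter [11]. Our contribution is the estimate (9) for Sui's method and the resulting proof, which uses no result from these papers or from [1].

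## II. ALGORITHM AND ITS CONVERGENCE

Let $L_0=\{x\mid f(x)\le f(x_0)\}$. We use the following assumptions.

**H1:** $f$ is continuously differentiable and $f_*=\inf_{L_0}f>-\infty$.

**H2:** $g$ is uniformly continuous on $L_0$.

In [1], H2 and the Lipschitz condition H3 below are imposed on an open convex set containing $L_0$. Those versions imply ours. The set $L_0$ need not be bounded.

**Algorithm 1** (Sui [1])

*Step 0:* Choose $x_0\in R^n$ and $\gamma,\rho\in(0,1)$. Put $k=0$.

*Step 1:* Stop if $g_k=0$.

*Step 2:* If $k=0$, put $d_0=-g_0$. Otherwise put

$$d_k=-\Big(1+\beta_k\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kg_{k-1}, \tag{3}$$

with

$$\beta_k=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\,|g_k^Tg_{k-1}|}{|g_k^Td_{k-1}|+\|g_k\|^2}. \tag{4}$$

*Step 3:* Put $s_k=-g_k^Td_k/\|d_k\|^2$. Let $\alpha_k$ be the first of the numbers $\alpha=s_k,\ s_k\rho,\ s_k\rho^2,\dots$ that satisfies

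$$f(x_k+\alpha d_k)\le f(x_k)+\gamma\alpha g_k^Td_k. \tag{5}$$

Define $x_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

If the algorithm stops, it has found a stationary point. We therefore assume that $g_k\ne0$ for all $k$. The length of the $k$-th step is denoted by

$$r_k=\|x_{k+1}-x_k\|=\alpha_k\|d_k\|.$$

**Lemma 1** Every direction satisfies $g_k^Td_k=-\|g_k\|^2$. Moreover, for $k\ge1$,

$$\|g_k\|\le\|d_k\|\le s_k\|d_k\|+\|g_k-g_{k-1}\|. \tag{6}$$

**Proof:** The identity is clear for $k=0$. For $k\ge1$, let $P_k=I-g_kg_k^T/\|g_k\|^2$ be the orthogonal projection onto $g_k^\perp$. Since $P_kg_k=0$, formula (3) says that

$$d_k=-g_k+e_k,\qquad e_k=\beta_kP_k(g_{k-1}-g_k).$$

As $e_k\perp g_k$, we get $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|\ge\|g_k\|>0$.

By the Cauchy–Schwarz inequality, the numerator in (4) lies in $[0,\|g_k\|^2]$. Hence $0\le\beta_k\le1$ and $\|e_k\|\le\|g_k-g_{k-1}\|$. Therefore

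$$\|d_k\|^2=-g_k^Td_k+e_k^Td_k\le s_k\|d_k\|^2+\|g_k-g_{k-1}\|\,\|d_k\|,$$

and division by $\|d_k\|$ gives (6). ∎

**Remark 1** Condition (5) means $\varphi_k(\alpha)\le0$, where

$$\varphi_k(\alpha)=f(x_k+\alpha d_k)-f(x_k)-\gamma\alpha g_k^Td_k.$$

We have $\varphi_k(0)=0$, and Lemma 1 gives $s_k>0$ and $\varphi_k'(0)=(1-\gamma)g_k^Td_k<0$. So Step 3 ends after finitely many trials, $f(x_k)$ decreases, and all iterates lie in $L_0$.

**Lemma 2** Assume H1. For every $k\ge0$ there is a point $y_k\in L_0$ with $\|y_k-x_k\|\le r_k/\rho$ and

$$s_k\|d_k\|\le r_k+\frac{\|g(y_k)-g_k\|}{1-\gamma}. \tag{7}$$

**Proof:** If $\alpha_k=s_k$, take $y_k=x_k$. Otherwise the trial value $\alpha_k/\rho$ was rejected, so $\varphi_k(\alpha_k/\rho)>0$. Since $\varphi_k(0)=0$ and $\varphi_k'(0)<0$, the minimum of $\varphi_k$ on $[0,\alpha_k/\rho]$ is negative and is attained at an interior point $t$.

Put $y_k=x_k+td_k$. Then $\|y_k-x_k\|\le r_k/\rho$, and $\varphi_k(t)<0$ gives $f(y_k)<f(x_k)$, so $y_k\in L_0$. The equation $\varphi_k'(t)=0$ reads

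$$(g(y_k)-g_k)^Td_k=-(1-\gamma)g_k^Td_k=(1-\gamma)s_k\|d_k\|^2,$$

and (7) follows from the Cauchy–Schwarz inequality. ∎

**Theorem 1** Assume H1, and let $\{x_k\}$ be an infinite sequence produced by Algorithm 1.

(i) Every cluster point of $\{x_k\}$ is a stationary point of $f$.

(ii) If H2 also holds, then $\lim_{k\to\infty}\|g_k\|=0$.

**Proof:** By (5) and $\alpha_k\le s_k$,

$$f(x_k)-f(x_{k+1})\ge\gamma\alpha_ks_k\|d_k\|^2\ge\gamma r_k^2.$$

Summing over $k$ gives

$$\sum_{k=0}^\infty r_k^2\le\frac{f(x_0)-f_*}{\gamma}. \tag{8}$$

Thus $r_k\to0$, so the distances from $x_k$ to the points $y_k,x_{k-1}\in L_0$ tend to zero. By (6) and (7), for $k\ge1$,

$$\boxed{\ \|g_k\|\le r_k+\frac{\|g(y_k)-g(x_k)\|}{1-\gamma}+\|g(x_k)-g(x_{k-1})\|.\ } \tag{9}$$

If $x_k\to\bar x$ along a subsequence, then $y_k$ and $x_{k-1}$ also tend to $\bar x$ along it. Since $g$ is continuous, (9) gives $g(\bar x)=0$, which is (i). Under H2 the right side of (9) tends to zero along the whole sequence, which is (ii). ∎

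Part (i) contains [1, Theorem 1]. Part (ii) contains [1, Theorem 2], because a Lipschitz map is uniformly continuous. Both original theorems are now proved. In the Lipschitz case, the same inequalities also give an explicit bound.

**H3:** $\|g(x)-g(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y\in L_0$.

**Theorem 2** Assume H1 and H3, and let $\{x_k\}$ be an infinite sequence produced by Algorithm 1. Then

$$\sum_{k=1}^\infty\|g_k\|^2\le\Big(1+L+\frac{L}{\rho(1-\gamma)}\Big)^2\,\frac{f(x_0)-f_*}{\gamma}.$$

**Proof:** By (9) and H3, for $k\ge1$,

$$\|g_k\|\le\Big(1+\frac{L}{\rho(1-\gamma)}\Big)r_k+Lr_{k-1}.$$

Apply the triangle inequality in $\ell^2$, and then (8). ∎

## III. COMPARISON AND AN EXAMPLE

The proof in [1] rests on the bound $\|d_k\|\le5\delta_k$, where $\delta_k=\max_{i\le k}\|g_i\|$. Its last step infers that $\delta_k$ is bounded along a subsequence because $\|g_k\|$ is. This needs a further argument, since $\delta_k$ also involves indices outside the subsequence. The second theorem of [1] also uses the estimate $\alpha_k\ge s_k/L$, whose proof is omitted there. Its constant needs adjusting, since $\alpha_k\le s_k$ and $L$ may be less than 1. Inequality (9) removes the need for $\delta_k$, the step size estimate, the nested subsequences and the argument by contradiction.

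Some related methods have short proofs of another kind; see, for example, Kamandi and Amini [12]. These combine Zoutendijk's condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$, derived for a Lipschitz gradient, with a bound $\|d_k\|\le c\|g_k\|$ built into the direction. Algorithm 1 has no such built-in bound, even for a convex quadratic.

**Example 1.** Let $f(u,v)=u^2/2+v^2/4$, $\gamma\le1/2$ and $x_0=(1,2\varepsilon)$ with $\varepsilon>0$. Then $g_0=(1,\varepsilon)$, and the trial value $s_0=1$ is accepted. Hence $x_1=(0,\varepsilon)$ and $g_1=(0,\varepsilon/2)$. Formulas (3) and (4) give

$$\beta_1=\frac13\Big(1-\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\Big),\qquad d_1=(\beta_1,-\varepsilon/2).$$

Thus $\|d_1\|/\|g_1\|\to\infty$ as $\varepsilon\to0$, and no constant $c$ serves for all starting points. In our proof, the additive estimate (6) takes the place of such a bound.
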